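\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{theo}{{\bfseries Theorem}}[section]
\newtheorem{prop}[theo]{{\bfseries Proposition}}
\newtheorem{lem}[theo]{{\bfseries Lemma}}
\newtheorem{cor}[theo]{{\bfseries Corollary}}
\newtheorem{df}[theo]{{\bfseries Definition}}
\newtheorem{ques}[theo]{{\bfseries Question}}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\N}{\mathcal N}
\newcommand{\M}{\mathcal M}
\newcommand{\e}{\epsilon}
\newcommand{\DQ}{\Delta_{\mathbb Q}}
\newcommand{\pf}{\noindent{\bfseries Proof:} }
\newcommand{\done}{\hfill$\Box$\vspace{.4cm}}
\numberwithin{equation}{section}

\begin{document}

\title{\bfseries The Iterated Prisoner's Dilemma with Errors: Chaos Among the Finite Memory Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the replicator dynamics on all finite memory strategies for the iterated Prisoner's Dilemma, with no common bound on memory and with the long term average payoff as fitness. Assume that $2P<T+S<2R$ and that the players err at a fixed rate in $(0,\frac12)$. We prove that the flow is topologically mixing in total variation and has dense periodic orbits. Thus, after one suitable, arbitrarily small change in any population, selection alone carries it arbitrarily close to any other. Among populations of strategies with rational probabilities, a Baire generic one has a dense orbit, and the limit points of its time-averaged payoff fill the interval from mutual defection to mutual cooperation. For the completely mixed finite memory strategies of any finite symmetric two person game we prove a dichotomy. Apart from a borderline case, either one constant strategy dominates another, or the flow is mixing with dense periodic orbits.
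\end{abstract}

\section{The Iterated Prisoner's Dilemma with Errors}

In the \emph{Prisoner's Dilemma} two players, X and Y, choose between cooperation, $c$, and defection, $d$. A player who uses $a$ against $b$ receives the payoff $u(a,b)$ given by
\begin{equation}\label{pd}
\begin{array}{|c||c|c|}\hline
a\backslash b & \quad c\quad & \quad d\quad \\ \hline\hline
c & R & S\\ \hline
d & T & P\\ \hline
\end{array}
\qquad\qquad T>R>P>S.
\end{equation}
In a single round it is best to defect. Repetition makes cooperation an equilibrium, but it does the same for many other patterns of play. The hope of evolutionary game theory is that selection will choose among them.

Our arguments apply to other games, so we let $u$ be the payoff function of any finite symmetric two person game, extended bilinearly to mixed actions. Errors are described by a set $\M$ of mixed actions to which the players are confined. We consider two cases.

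\begin{itemize}
\item[(I)] \emph{A fixed error rate.} The game is (\ref{pd}) with $2P<T+S<2R$. Each intended move is reversed with probability $\e$, where $0<\e<\frac12$. Identifying a mixed action with its probability of $c$, we have $\M=[\e,1-\e]$.
\item[(II)] \emph{Errors which can be made rare.} The game is arbitrary, and $\M$ consists of the mixed actions which give every action positive probability.
\end{itemize}
Case (I) includes the usual values $(T,R,P,S)=(5,3,1,0)$ and all donation games. Case (II) includes every Prisoner's Dilemma.

An \emph{outcome} is the pair of actions played in a round, and each player lists his own action first. A \emph{plan} of memory $k$ is a function from the last $k$ outcomes to $\M$. Any finite $k$ is allowed, and we identify two plans which prescribe the same play after every sufficiently long history. The elements of $\M$ are the \emph{constant plans}. In Case (I) we write $AllC$ and $AllD$ for the constants $1-\e$ and $\e$.

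When plans $p,q$ of memory $k$ meet, the last $k$ outcomes form a Markov chain whose matrix has a positive $k^{th}$ power. So the long term average payoff $A(p,q)$ to $p$ is independent of the initial play, and it is a rational function of the probabilities in the two plans. We call $(A(p,q),A(q,p))$ the \emph{payoff pair} of $p$ against $q$.

A \emph{population} $\pi$ gives each plan $p$ a frequency $\pi_p\ge0$, with $\sum_p\pi_p=1$. The set $\Delta$ of populations is complete in the total variation norm $\|\pi\|=\sum_p|\pi_p|$. Call a plan \emph{rational} when its probabilities are rational numbers (in Case (I), its intended probabilities). The populations of rational plans form a complete, separable subspace $\DQ$. With $A_{p\pi}=\sum_qA(p,q)\pi_q$ and $A_{\pi\pi}=\sum_p\pi_pA_{p\pi}$, the \emph{replicator equation} of Taylor and Jonker [22] is
\begin{equation}\label{rep}
\frac{d\pi_p}{dt}\ =\ \pi_p(A_{p\pi}-A_{\pi\pi}).
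\end{equation}
Since $A$ is bounded, the right side is Lipschitz on bounded sets. The equation defines a continuous flow $\varphi_t$ on $\Delta$ which preserves the support of each population. For background see Hofbauer and Sigmund [13].

Using the ideas of Press and Dyson [20], Akin [2] characterized the \emph{good} memory-one plans of the game without errors, and he studied (\ref{rep}) on finite lists of strategies. Among the good plans are the \emph{compliers} of Hilbe, Nowak and Sigmund [12]. A complier $p$, with initial cooperation, has $A(p,p)=R$, and for some $0<\kappa\le1$ it enforces
\[
A(q,p)-R\ =\ \kappa\,(A(p,q)-R)\qquad\mbox{for all }q.
\]
The following computation, in the spirit of Bendor and Swistak [4], shows that it protects cooperation whatever the list of competitors.

\begin{prop}\label{trap}
In the Prisoner's Dilemma without errors and with $2R>T+S$, the set of populations in which a given complier has frequency at least $1/(1+\kappa)$ is forward invariant.
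\end{prop}

\pf Write $\pi=xp+(1-x)\mu$ and $b=R-A(p,\mu)$, so that $A(\mu,p)=R-\kappa b$. The two payoffs in a match add to at most $2R$. Hence $b\ge0$ and $A(\mu,\mu)\le R$. It follows that $dx/dt\ge x(1-x)\,b\,(\kappa x-(1-x))$.\done

Much is known about the stability of single equilibria. Without errors no pure strategy is evolutionarily stable, as Boyd and Lorberbaum [7] observed. Garc\'ia and van Veelen [11] showed that for patient players every equilibrium can be left by way of neutral mutants, which must first spread by drift. Errors remove the ties on which such arguments depend, and Boyd [6] found that they restore evolutionary stability. For example, in Case (I) the only best reply to $AllD$ is $AllD$. Fudenberg and Maskin [10], using infinitesimal errors, and Binmore and Samuelson [5], using complexity costs, obtained notions of stability which select cooperation. Dal B\'o and Pujals [8] proved that Win-Stay, Lose-Shift can have a basin of attraction whose size is independent of the list of competitors, when payoffs are discounted and errors are sufficiently rare.

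Less is known about the global dynamics. Cycles and chaos occur in models with particular short lists of strategies [14], [18], [19]. Replicator equations can approximate very general flows when the payoff matrix may be chosen freely [3]. There are also simulations, from those of Lindgren [16], with errors and growing memory, to those of Nowak [17], where recurrent mutation among plans of memory at most two leads to efficient play.

We will describe the flow of a fixed game on the entire space of populations. The behavior depends on two numbers,
\begin{equation}\label{LU}
\begin{split}
L\ &=\ \sup_x\inf_yu(x,y)\ =\ \inf_y\sup_xu(x,y),\\
U\ &=\ \inf_x\sup_yu(x,y)\ =\ \sup_y\inf_xu(x,y).
\end{split}
\end{equation}
Here $x,y$ range over $\M$, and we have used the Minimax Theorem. Thus, Y can hold X down to $L$ and can hold him up to $U$. Let $F$ be the closed convex hull of the points $(u(x,y),u(y,x))$, and let $W$ be the largest $w$ with $(w,w)\in F$. As $F$ is symmetric, $W$ is also the maximum of $\frac12(s+s')$ for $(s,s')\in F$.

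In Case (I), let $R_\e,S_\e,T_\e,P_\e$ be the entries of (\ref{pd}) with $c,d$ replaced by $AllC,AllD$. Then $L=P_\e<R_\e=U=W$. In Case (II) every Prisoner's Dilemma has $L=P<R=U$. The inequality $L<U$ also holds for the Snowdrift Game ($T>R>S>P$) and the Stag Hunt ($R>T>P>S$).

\begin{theo}\label{main}
Assume Case (I), or Case (II) with $L<U$. Let $\mu^0,\dots,\mu^{n-1}$ be any populations, $n\ge2$, and let $\eta>0$. For every sufficiently large $t^*$ there is a solution $\pi(t)$ of (\ref{rep}), supported on finitely many plans, such that
\[
\pi(t+nt^*)=\pi(t)\quad\mbox{and}\quad\|\pi(kt^*)-\mu^k\|<\eta\quad\mbox{for }k=0,\dots,n-1.
\]
\end{theo}

For example, in Case (I) there is a population which is $99\%$ $AllD$, later $99\%$ $AllC$, later $99\%$ a complier subject to errors, and which then returns exactly to its initial state. No mutation or drift occurs along the way.

The flow is \emph{topologically mixing} when, for any two nonempty open sets $O,O'$, the set $\varphi_t(O)$ meets $O'$ for all large $t$. A mixing flow with dense periodic orbits is chaotic in the sense of Devaney [9].

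\begin{theo}\label{dich}
(a) Assume Case (I), or Case (II) with $L<U$. The flow is topologically mixing on $\Delta$ and on $\DQ$, and the periodic orbits are dense in $\Delta$. On either space, every forward invariant set with an interior point is dense, and every continuous function which is nondecreasing along all solutions is constant.

(b) Assume Case (II) with $L>U$. Then some constant plan does strictly better than another against every plan, and both $\Delta$ and $\DQ$ contain a nonempty, open, forward invariant set which is not dense.
\end{theo}

So in Case (I) nothing like Proposition \ref{trap} survives, however small the error rate. No nonempty proper closed set of populations is stable, and there is no nonconstant continuous Lyapunov function or conserved quantity. We can also say what a typical solution does. Let $\bar A(t)=\frac1t\int_0^tA_{\pi\pi}\,ds$ be its time-averaged payoff.

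\begin{theo}\label{generic}
Assume Case (I), or Case (II) with $L<U$. For a dense $G_\delta$ set of initial populations in $\DQ$, every rational plan is present, every point of $\DQ$ is a limit point of $\pi(t)$ as $t\to\infty$, and the set of limit points of $\bar A(t)$ is exactly $[L,W]$.
\end{theo}

The interval $[L,W]$ consists of the symmetric payoffs allowed by the Folk Theorem. A single generic history therefore runs through all of them.

In the next section we show that plans with long memory can realize a large class of payoff matrices. In Section 3 we use this freedom to lead a solution into and out of any given population. In Section 4 we join these solutions into periodic orbits and prove the theorems. Two of the ingredients are familiar. One is Robson's \emph{secret handshake} [21], a mutant which imitates the resident but does better with its own kind. The other is statistical recognition of the opponent, suggested by Adami and Hintze [1] and implemented by Lee, Harper and Fryer [15].

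\section{Plans That Recognize the Opponent}

Except in the proof of Theorem \ref{dich}(b), we assume from now on that $L<U$. Fix a number $Z$ with $L<Z<U$. We first show that constant plans can produce all payoffs near $Z$.

\begin{lem}\label{const}
The following hold for all sufficiently small $\lambda>0$.

(a) Let $p$ be a plan and $|z_0-Z|\le\lambda$. For $z$ near $z_0$ there is a constant plan $y$, depending continuously on $z$, with $A(p,y)=z$.

(b) Each $(s,s')\in[Z-3\lambda,Z+3\lambda]^2$ is the payoff pair of two constant plans, which depend continuously on $(s,s')$ and are equal when $s=s'$. In particular, $(Z,Z)$ is interior to $F$.
\end{lem}

\pf By (\ref{LU}) there are $y_0,y_1\in\M$ such that, for small $\lambda$,
\[
\sup_xu(x,y_0)<Z-\lambda\qquad\mbox{and}\qquad\inf_xu(x,y_1)>Z+\lambda.
\]
Let $y_\alpha=(1-\alpha)y_0+\alpha y_1$.

(a) The rational function $f(\alpha)=A(p,y_\alpha)$ has $f(0)<z_0<f(1)$. Its derivative has finitely many zeros, so $f$ is strictly increasing near $\inf\{\alpha:f(\alpha)>z_0\}$. Use the local inverse there.

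(b) Let $G(\alpha,\beta)=u(y_\alpha,y_\beta)$. The polynomial $G(\alpha,\alpha)-Z$ has degree at most two and opposite signs at $0$ and $1$, so it has a simple root $\alpha_0\in(0,1)$. Also,
\[
G(\alpha,\beta)-G(\beta,\alpha)=(G(0,1)-G(1,0))(\beta-\alpha),\qquad G(0,1)>Z>G(1,0).
\]
Hence $(\alpha,\beta)\mapsto(G(\alpha,\beta),G(\beta,\alpha))$ has an invertible derivative at $(\alpha_0,\alpha_0)$. The local inverse commutes with the exchange of coordinates.\done

\begin{lem}\label{feas}
(a) $F$ is the closure of the set of payoff pairs. Every diagonal point of $F$ is a limit of payoff pairs of plans against themselves.

(b) In Case (II) every payoff pair is interior to $F$. In Case (I), $F$ is the quadrilateral with vertices $(R_\e,R_\e)$, $(T_\e,S_\e)$, $(P_\e,P_\e)$, $(S_\e,T_\e)$, and the payoff pair of $r$ against $p$ lies on the closed side from $(T_\e,S_\e)$ to $(R_\e,R_\e)$ only if $p=AllC$.
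\end{lem}

\pf A payoff pair is an average of the points $(u(x,y),u(y,x))$ over the histories of length $k$, and every history has positive weight. So it lies in $F$.

Case (I): We have $u(x,y)-u(y,x)=(T-S)(y-x)$, while $2P<T+S<2R$ makes $u(x,y)+u(y,x)$ strictly increasing in each variable. So $2P_\e<T_\e+S_\e<2R_\e$, and $F$ is the quadrilateral described. The map $(x,y)\mapsto(u(x,y),u(y,x))$ takes the sides of the square $\M^2$ to the sides of $F$, and takes each segment $y-x=\mbox{constant}$ one-to-one onto a chord parallel to the diagonal. It is thus a bijection onto $F$ which takes diagonal to diagonal. This proves (a). An average with positive weights lies on a side of $F$ only if each term does. For the side in (b) this requires $y=1-\e$ after every history.

Case (II): Every outcome has positive frequency, and $F$ has interior by Lemma \ref{const}. This proves (b). For (a), let $v$ be a positive distribution on the outcomes, as seen by X, and let $m$ be the number of actions. After outcome $o$, let each player independently choose a uniformly random action with probability $\gamma/v(o)$, and otherwise repeat his last action. The Markov matrix is $I+\gamma Q+O(\gamma^2)$. The off-diagonal entry $Q_{oo'}$ is $1/(mv(o))$ if $o,o'$ differ in exactly one coordinate, and is $0$ otherwise. So $Q$ is irreducible and is reversible with respect to $v$. Hence the stationary distribution tends to $v$ as $\gamma\to0$. Positive distributions give a dense subset of $F$. Symmetric ones give a dense subset of the diagonal, and for these the two players use the same plan.\done

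Now let $\I$ be a finite set of plans, called the \emph{residents}. Let $\N\supset\I$ be a finite index set, whose other members are called \emph{mutants}. We would like each mutant to use a different plan against each opponent. The next result says that it can very nearly do so.

\begin{theo}\label{recog}
For each mutant $i$ and each $j\in\N$ let a plan $r_{ij}$ be given, the \emph{response} of $i$ to $j$. For residents put $p^i=r_{ij}=i$. For every $\eta>0$ the mutants can be assigned plans $p^i$ so that the plans $p^i$, $i\in\N$, are distinct and
\[
|A(p^i,p^j)-A(r_{ij},r_{ji})|<\eta\qquad\mbox{for all }i,j\in\N.
\]
If the responses have a fixed memory and depend continuously on a parameter in a compact set, then the same can be arranged for the $p^i$.
\end{theo}

\pf Let $k\ge1$ bound the memory of the residents and the responses. Fix an outcome $o=(a,a)$. Give each mutant $i$ a \emph{tag} $x_i\in\M$, so that the tags differ from one another and from the mixed actions used by the residents after $k$ outcomes $o$. Let $3d$ be the least of these distances. Let $\rho>0$ be a lower bound for all the probabilities in the residents, responses and tags.

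Take integers $K>\ell\ge k$. Call a round \emph{special} if the preceding $\ell$ outcomes all equal $o$. The plan $p^i$ of a mutant has memory $K+\ell$. In a special round it plays $x_i$. In any other round it makes a guess $j$ at the identity of the opponent and plays as $r_{ij}$ would.

The guess is made as follows. For each word $h$ of $\ell$ outcomes, as seen by the opponent, consider those of the last $K$ rounds which were preceded by $h$. Let $\hat x(h)$ be the empirical distribution of her actions in these rounds, taken to be uniform if there are none. If $\hat x(o,\dots,o)$ is within $d$ of a tag $x_j$, guess $j$. Otherwise guess the first resident $j$ which minimizes $\max_h\|\hat x(h)-j(h)\|$.

Consider the stationary play of $p^i$ against $p^j$. Whatever the past, each action has probability at least $\rho$, so a block of $\ell$ rounds spells $h$ with conditional probability at least $\rho^{2\ell}$. Hence, with probability tending to $1$ as $K\to\infty$, each $h$ precedes at least $K\rho^{2\ell}/(2\ell)$ of the last $K$ rounds. Over these rounds, sum the differences between the indicator vector of the opponent's action and her mixed action. This is a sum of $K$ bounded martingale differences, so its second moment is $O(K)$. Therefore $\hat x(h)$ converges in probability to her mixed action whenever that is determined by $h$. This is so for every $h$ if she is a resident, and for $h=(o,\dots,o)$ if she is a mutant. Since the residents are distinct plans, the probability of a wrong guess tends to $0$ as $K\to\infty$ with $\ell$ fixed.

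A round is special with probability at most $(1-\rho)^\ell$. So, given $\beta>0$, we can choose first $\ell$ and then $K$ so that in any given round the players use the mixed actions prescribed by $r_{ij}$ and $r_{ji}$ with probability at least $1-\beta$.

Let $v$ be the stationary law of the last $k$ outcomes. Let $\mathbf M$ be the Markov matrix of $r_{ij}$ against $r_{ji}$, with stationary distribution $v^*$. We have shown that $\|v-v\mathbf M\|\le2\beta$, and so $\|v-v\mathbf M^k\|\le2k\beta$. The entries of $\mathbf M^k$ are at least $\rho^{2k}$, which gives $\|v\mathbf M^k-v^*\|\le(1-\rho^{2k})\|v-v^*\|$. Thus
\[
\|v-v^*\|\ \le\ 2k\beta\rho^{-2k},
\]
and we take $\beta$ small. The tags make the plans distinct. The tags, the guessing rule and all the bounds can be chosen independently of the parameter, which proves the last statement.\done

\begin{df}\label{table}
A \emph{table} over $\I$ is a matrix $\{A_{ij}:i,j\in\N\}$ with the following properties.
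\begin{itemize}
\item If $i,j$ are residents, then $A_{ij}=A(i,j)$.
\item If $i$ is a mutant and $j$ is a resident, then $(A_{ij},A_{ji})$ is the payoff pair of some plan against $j$.
\item If $i,j$ are mutants, possibly equal, then $(A_{ij},A_{ji})\in F$.
\end{itemize}
\end{df}

\begin{cor}\label{real}
Every table over $\I$ is a limit of payoff matrices of lists of distinct plans, consisting of the residents together with rational plans for the mutants.
\end{cor}

\pf Choose the responses among mutants by Lemma \ref{feas}(a) and apply Theorem \ref{recog}. Then move the mutants slightly to rational plans.\done

\section{Competing Copies of the Residents}

In this section we study the replicator equation of a table. A solution is \emph{interior} if all of its coordinates are positive. We write $e_i$ for the vertex with $\pi_i=1$. As in [2], we call $i$ an \emph{ESS} if $A_{ji}<A_{ii}$ for all $j\ne i$, and an \emph{EUS} if $A_{ji}>A_{ii}$ for all $j\ne i$. The eigenvalues at $e_i$ are the numbers $A_{ji}-A_{ii}$. So in the first case $e_i$ attracts an open set of solutions at an exponential rate, and in the second it does so in backward time.

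We use two facts about domination. Versions of both appear in Section 4 of [2].

\begin{lem}\label{dom}
Along an interior solution, $\pi_j\to0$ as $t\to\infty$ under either of the following assumptions.

(a) For some $i$ we have $A_{ik}\ge A_{jk}$ for all $k$, and $A_{ii}>A_{ji}$.

(b) For some $i$ and some set $\J$ we have $A_{ik}>A_{jk}$ for all $k\in\J$, and $\pi_k\to0$ for all $k\notin\J$.
\end{lem}

\pf We have $\frac d{dt}\ln(\pi_i/\pi_j)=A_{i\pi}-A_{j\pi}$. In (a) this gives $\frac d{dt}(\pi_j/\pi_i)\le-(A_{ii}-A_{ji})\pi_j$. So $\pi_j$ is integrable on $[0,\infty)$, and as its derivative is bounded it tends to $0$. In (b), $A_{i\pi}-A_{j\pi}$ eventually exceeds a positive constant.\done

Replacing $u$ by $-u$ reverses time and replaces $L,Z,U$ by $-U,-Z,-L$. It preserves our assumptions, provided that in Case (I) we exchange the names $c$ and $d$. We call this symmetry \emph{reflection}. In Case (I) we assume from now on that $AllC$ and $AllD$ are among the residents.

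\begin{prop}\label{sink}
There is a table over $\I$ with two mutants, an ESS $h^+$ and an EUS $h^-$, such that every interior solution tends to $e_{h^\pm}$ as $t\to\pm\infty$. Furthermore, $A_{h^-h^-}<Z<A_{h^+h^+}$, the two points $(A_{h^\pm h^\pm},A_{h^\pm h^\pm})$ are interior to $F$, and $A_{h^+h^+}$ can be taken arbitrarily close to $W$.
\end{prop}

\pf In Case (II) let $\I^+=\I^-=\I$. In Case (I) let $\I^+=\I\setminus\{AllC\}$ and $\I^-=\I\setminus\{AllD\}$. The mutants are $h^+$, $h^-$, a copy $j^+$ of each $j\in\I^+$, and a copy $j^-$ of each $j\in\I^-$. We call $j$ and its copies the \emph{versions} of $j$. Let $\delta>0$ be small. Each version of $i$ receives $A(i,j)$ against each version of $j$, with the exceptions
\[
A_{j^+j^+}=A(j,j)+\delta,\qquad A_{j^-j^-}=A(j,j)-\delta.
\]

For $j\in\I$ let $y_j$ be a constant plan with $A(j,y_j)=Z$. Choose $r\in\I\cup\{y_j\}$ to maximize $A(r,j)$, and let $(a_j,b_j)$ be its payoff pair against $j$. By Lemma \ref{feas}(b), $A(j,j)<W$ and $\frac12(a_j+b_j)<W$ for $j\in\I^+$. Choose any $w\in(Z,W)$ which exceeds $\frac12(a_j+b_j)$ for all $j\in\I^+$. Put $A_{h^+h^+}=w+\delta$. For a version $k$ of $j$, define $(A_{h^+k},A_{kh^+})$ by the following chart.
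\begin{equation}\label{chart}
\renewcommand{\arraystretch}{1.4}
\begin{array}{|c||c|c|}\hline
 & k=j\ \mbox{ or }\ j^- & k=j^+\\ \hline\hline
b_j\le w & (a_j,\ b_j) & (a_j+2\delta,\ b_j)\\ \hline
b_j>w & (A(y_j,j),\ Z) & (w+2\delta,\ w)\\ \hline
\end{array}
\end{equation}
Define the entries for $h^-$ by reflection. That is, minimize $A(r,j)$, use a number $w^-<Z$, reverse the inequalities and the sign of $\delta$, and exchange $j^+$ with $j^-$. Finally, put $A_{h^+h^-}=A_{h^-h^+}=Z$.

This is a table when $\delta$ is small. The point $(A_{j^+j^+},A_{j^+j^+})$ lies in $F$ because $A(j,j)<W$. The point $(w,w)$ is interior to $F$ because it lies strictly between $(Z,Z)$ and $(W,W)$. It remains to see that $(a_j+2\delta,b_j)\in F$ when $j\in\I^+$ and $b_j\le w$. In Case (II) the point $(a_j,b_j)$ is interior. In Case (I) the rightmost point of $F$ at a height below $R_\e$ is on the side from $(T_\e,S_\e)$ to $(R_\e,R_\e)$, and $(a_j,b_j)$ is not on this side. The other entries are actual payoff pairs or are covered by reflection.

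Observe that $A_{j^-k}\le A_{jk}\le A_{j^+k}$ for every $k\in\N$, whenever these versions exist. By Lemma \ref{dom}(a), the copy $j^+$ eliminates the other versions of $j$ for each $j\in\I^+$. What remains is the set $\J$ consisting of $h^+$, $h^-$, the copies $j^+$ and, in Case (I), the two versions of $AllC$.

If $b_j>w$ then $a_j<w$. So in both rows of (\ref{chart}), $h^+$ receives at least $a_j+2\delta$ against $j^+$. A version of a resident receives at most $a_j+\delta$. The mutant $h^-$ receives the same against $j^+$ as against $j$, and this is at most $a_j$. Against $h^+$ every other index receives at most $w$. Thus $h^+$ is the unique best reply to each $j^+$ and to itself. In particular, it is an ESS.

We now apply Lemma \ref{dom}(b) repeatedly with $i=h^+$. Against $h^-$ we have $A_{h^+h^-}=Z>A_{h^-h^-}$. In Case (I), against either version of $AllC$, $h^+$ receives $T_\e$, while $h^-$ and both versions of $AllC$ receive at most $R_\e$. So $h^+$ does better than $h^-$ against all of $\J$, and $h^-$ is eliminated. Next, in Case (I), the versions of $AllC$ are eliminated. Finally, so are the copies $j^+$. Hence $\pi(t)\to e_{h^+}$. The statements about $h^-$ follow by reflection.\done

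The two ends of these solutions have very different payoffs. In order to join one solution to another, we bring both ends to the level $Z$.

\begin{prop}\label{exc}
Let $\mu$ be a population supported on $\I$ and let $\eta>0$. For every sufficiently small $\lambda>0$ there is a table over $\I$ with mutants $g^+,g^-$ which satisfy the following.
\begin{itemize}
\item[(i)] $A_{g^\pm g^\pm}=Z$, and $A_{kg^\pm}=Z\mp\lambda$ for all $k\ne g^\pm$.
\item[(ii)] The responses of $g^\pm$ to the residents are constant plans from Lemma \ref{const}(a), and $|A_{g^\pm k}-Z|\le2\lambda$ for every mutant $k$.
\item[(iii)] There is an interior solution $\psi$ with $\|\psi(0)-\mu\|<\eta$ which tends to $e_{g^\pm}$ as $t\to\pm\infty$.
\end{itemize}
\end{prop}

\pf Start with the table of Proposition \ref{sink} and any interior solution with $\|\psi(0)-\mu\|<\eta$. Take $\lambda$ so small that Lemma \ref{const} applies and $[a-2\lambda,a+2\lambda]^2\subset F$ whenever $A_{h^-h^-}\le a\le A_{h^+h^+}$.

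Suppose that at some stage $\psi$ runs from the EUS $h^-$ to a mutant ESS $h$ with $a=A_{hh}>Z$. Let $a'=\max(a-\lambda,Z)$. Adjoin a mutant $m$ with
\[
A_{mm}=a',\qquad A_{mh}=a+\lambda,\qquad A_{hm}=a'-\lambda,
\]
and with $A_{km}=Z-\lambda$ for every other $k$. If such a $k$ is a resident, the response of $m$ is given by Lemma \ref{const}(a). If it is a mutant, put $A_{mk}=Z+\lambda$. The result is a table in which $m$ is an ESS and $h^-$ is still an EUS.

On the closed edge from $e_h$ to $e_m$ we have $A_{m\pi}-A_{h\pi}=\lambda$, and so $A_{\pi\pi}=A_{h\pi}+\lambda\pi_m$. For $k\ne h,m$ we have $A_{k\pi}\le A_{h\pi}$ there, with strict inequality at $e_h$. Hence $A_{k\pi}<A_{\pi\pi}$ on the whole edge. Let $r=1-\pi_h-\pi_m$. By compactness there is $r_0>0$ such that, on the set $\{r<r_0\}$, $r$ decreases exponentially and $A_{m\pi}-A_{h\pi}\ge\lambda/2$. So every solution with $\pi_m>0$ which enters this set converges to $e_m$.

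The old solution enters this open set, and it lies in the open set of solutions which tend to $e_{h^-}$ in backward time. So if we give $m$ a sufficiently small positive frequency at time $0$, we obtain an interior solution from $e_{h^-}$ to $e_m$ which is still within $\eta$ of $\mu$ at time $0$.

After finitely many steps $a'=Z$, and we let $g^+$ be the last mutant adjoined. It satisfies (i) and (ii), since at the last step $a\le Z+\lambda$. Now apply the reflected construction at the other end to obtain $g^-$. Each mutant adjoined in this second part receives $Z-\lambda$ against $g^+$, and $g^+$ receives $Z+\lambda$ against it. So the properties of $g^+$ are retained.\done

\section{Dynamics Among All Finite Memory Plans}

We will use logarithmic coordinates. For $\xi\in\R^\N$ let $|\xi|=\max_i|\xi_i|$ and $\sigma(\xi)_i=e^{\xi_i}/\sum_je^{\xi_j}$. If $d\xi/dt=B\sigma(\xi)$, then $\sigma(\xi)$ solves the replicator equation for the matrix $B$. Subtracting a constant from all the payoffs does not change that equation. For any index $h$,
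\begin{equation}\label{soft}
\|\sigma(\xi+\zeta)-\sigma(\xi)\|\ \le\ (e^{2|\zeta|}-1)\,\|\sigma(\xi)-e_h\|.
\end{equation}
Indeed, each coordinate other than $h$ is multiplied by a factor between $e^{-2|\zeta|}$ and $e^{2|\zeta|}$, and the changes in all the coordinates add to $0$. Because of (\ref{soft}), errors in $\xi$ grow very little while a solution waits near a vertex.\vspace{.4cm}

\noindent{\bfseries Proof of Theorem \ref{main}:} Populations with finite support are dense, so we may assume that all the $\mu^k$ are supported on one finite set $\I$.\vspace{.25cm}

\emph{Step 1: A cycle of solutions.} Apply Proposition \ref{exc} to each $\mu^k$, using the same $\lambda$ and disjoint sets of mutants. Call the two ends $g_k^\pm$, with $k$ taken modulo $n$. We combine these into one table $A$, with index set $\N$. Mutants from different sets receive $Z$ against each other, except that
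\[
A_{g_{k+1}^-g_k^+}=Z+\lambda,\qquad A_{g_k^+g_{k+1}^-}=Z-\lambda.
\]
There is then a solution along the edge from $g_k^+$ to $g_{k+1}^-$.

Put $h_{2k}=g_k^-$ and $h_{2k+1}=g_k^+$. For each $l$ modulo $2n$ we have a solution $\psi^l$ from $e_{h_l}$ to $e_{h_{l+1}}$, and $\|\psi^{2k}(0)-\mu^k\|<\eta$. Let $\chi_l\in\R^\N$ be the indicator vector of the support of $\psi^l$, and let $B_{ij}=A_{ij}-Z$. The supports of $\psi^{l-1}$ and $\psi^l$ have only $h_l$ in common. By Proposition \ref{exc}(i) and the entries just chosen,
\begin{equation}\label{col}
Be_{h_l}\ =\ \lambda(\chi_l-\chi_{l-1}).
\end{equation}
When speaking of $\psi^l(s)$ we write $h$ for $h_l$ if $s<0$ and for $h_{l+1}$ if $s\ge0$. Within the face which contains $\psi^l$, the eigenvalues at the two ends are $\lambda$ and $-\lambda$. Hence
\begin{equation}\label{exp}
\|\psi^l(s)-e_h\|\ \le\ Ce^{-\lambda|s|/2}.
\end{equation}

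\emph{Step 2: An approximate solution.} Let $\tau=t^*/2$, and let $\omega\in[-1,1]^\N$ be a parameter. Below, the constants $C$ and the $O$ terms are uniform in $\tau$ and $\omega$, and limits as $\tau\to\infty$ are uniform in $\omega$.

Define $\xi^l(s)$ by $d\xi^l/ds=B\psi^l(s)$, with $\xi^l_i(0)=\ln\psi^l_i(0)$ on the support of $\psi^l$ and $\xi^l_i(0)=-\lambda\tau$ off it. By (\ref{col}) and (\ref{exp}),
\begin{equation}\label{asym}
\xi^l(s)\ =\ \lambda\tau(\chi_l-\mathbf 1)+\lambda|s|(\chi_{l\pm1}-\chi_l)+O(1),
\end{equation}
where $\pm$ is the sign of $s$. On the support of $\psi^l$ the numbers $e^{\xi_i^l(s)}$ are proportional to $\psi^l_i(s)$. For $|s|\le\tau/2$, (\ref{asym}) shows that $\xi^l_h(s)=O(1)$, while the coordinates off the support are at most $-\lambda\tau/2+O(1)$. Therefore
\begin{equation}\label{close}
\|\sigma(\xi^l(s))-\psi^l(s)\|\ \le\ Ce^{-\lambda\tau/2}\qquad\mbox{for }|s|\le\tau/2.
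\end{equation}

By (\ref{asym}) again, both $\xi^{l-1}(\tau/2)$ and $\xi^l(-\tau/2)$ are equal to $\frac12\lambda\tau(\chi_{l-1}+\chi_l)-\lambda\tau\mathbf 1+O(1)$. So the vectors
\[
\begin{split}
\theta^l\ &=\ \xi^l(-\tau/2)-\xi^{l-1}(\tau/2)\qquad(0<l<2n),\\
\theta^0=\theta^{2n}\ &=\ \xi^0(-\tau/2)-\xi^{2n-1}(\tau/2)+\omega
\end{split}
\]
are bounded. For $l=0,\dots,2n-1$ define
\[
\hat\xi(l\tau+s)\ =\ \begin{cases}\ \xi^l(s)+(s/\tau)\,\theta^l, & -\tau/2\le s\le0,\\ \ \xi^l(s)+(s/\tau)\,\theta^{l+1}, & 0\le s\le\tau/2.\end{cases}
\]
The pieces fit together to give a continuous path on $[t_0,t_1]=[-\tau/2,\ 2n\tau-\tau/2]$, and
\begin{equation}\label{gap}
\hat\xi(t_1)-\hat\xi(t_0)\ =\ \omega.
\end{equation}
Let $\hat\pi=\sigma(\hat\xi)$. From (\ref{soft}), (\ref{exp}) and (\ref{close}) we get, at time $l\tau+s$,
\begin{equation}\label{est}
\begin{split}
\|\hat\pi-\psi^l(s)\|\ &\le\ C\,\frac{|s|}\tau\,e^{-\lambda|s|/2}+Ce^{-\lambda\tau/2},\\
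\|\hat\pi-e_h\|\ &\le\ Ce^{-\lambda|s|/2}.
\end{split}
\end{equation}
Over $[t_0,t_1]$ the first of these quantities has integral $O(1/\tau)$, and the second has integral $O(1)$.\vspace{.25cm}

\emph{Step 3: The plans.} We alter the table by adding $\theta^l/\tau$ to column $h_l$, for each $l$. For large $\tau$, Proposition \ref{exc}(ii) and Lemma \ref{const} provide constant responses, depending continuously on $\omega$, for every match which involves some $h_l$. These give exactly the altered columns. The only other entries which change are the payoffs to the $h_l$ against the residents, and these changes tend to $0$ as $\tau\to\infty$.

For the remaining matches we use responses which are independent of $\omega$ and which give the entries of $A$ to within $\tau^{-2}$. These exist by Definition \ref{table} and Lemma \ref{feas}(a). Now apply Theorem \ref{recog} with accuracy $\tau^{-2}$. We obtain a list of distinct plans which includes the residents. Let $B^\omega$ be its payoff matrix with $Z$ subtracted from each entry. Then $B^\omega$ is continuous in $\omega$, $B^\omega\to B$ as $\tau\to\infty$, and
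\[
(B^\omega-B)e_{h_l}\ =\ \theta^l/\tau+O(\tau^{-2}).
\]
It follows that the amount by which $\hat\xi$ fails to solve the equation for $B^\omega$ is
\[
E\ =\ \frac{d\hat\xi}{dt}-B^\omega\hat\pi\ =\ B(\psi^l(s)-\hat\pi)+(B^\omega-B)(e_h-\hat\pi)+O(\tau^{-2}).
\]
By (\ref{est}), $\int_{t_0}^{t_1}|E|\,dt\to0$ as $\tau\to\infty$.\vspace{.25cm}

\emph{Step 4: Closing the orbit.} Let $\xi$ solve $d\xi/dt=B^\omega\sigma(\xi)$ with $\xi(t_0)=\hat\xi(t_0)$, and let $\zeta=\xi-\hat\xi$. As long as $|\zeta|\le1$, (\ref{soft}) gives
\[
|d\zeta/dt|\ \le\ C\,\|\hat\pi-e_h\|\,|\zeta|+|E|.
\]
The coefficient of $|\zeta|$ has a bounded integral. So Gronwall's inequality yields $|\zeta|\le C\int_{t_0}^{t_1}|E|\,dt$. For large $\tau$ this is less than $1$, and so the estimate holds on all of $[t_0,t_1]$. Thus $\zeta\to0$ uniformly.

For large $\tau$ the continuous map $\omega\mapsto-\zeta(t_1)$ therefore takes the cube $[-1,1]^\N$ into itself. By the Brouwer Fixed Point Theorem it has a fixed point. For this $\omega$, (\ref{gap}) gives
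\[
\xi(t_1)-\xi(t_0)\ =\ \omega+\zeta(t_1)\ =\ 0.
\]
So $\pi=\sigma(\xi)$ is a solution of (\ref{rep}) with period $2n\tau=nt^*$. At time $kt^*=2k\tau$ its distance from $\psi^{2k}(0)$ tends to $0$, by (\ref{soft}) and (\ref{est}). Hence $\|\pi(kt^*)-\mu^k\|<\eta$ for all sufficiently large $t^*$.\done

\noindent{\bfseries Proof of Theorem \ref{dich}:} (a) Theorem \ref{main} with $n=2$ gives mixing on $\Delta$ and the density of periodic orbits. If $\mu^0,\mu^1\in\DQ$, then the residents can be taken to be rational. For each large $t^*$, replace the mutants by nearby rational plans of the same memory. The solution on $[0,t^*]$ changes as little as we please, and so the flow is mixing on $\DQ$.

By mixing, a forward invariant set with an interior point meets every nonempty open set. If a continuous function $V$ takes values on both sides of a number $a$, then some solution passes from $\{V>a\}$ to $\{V<a\}$, and $V$ is not nondecreasing along it.

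(b) By (\ref{LU}) there are rational constant plans $x,x'$ with $\inf_yu(x,y)>\sup_yu(x',y)$. Then $A(x,q)>A(x',q)$ for every plan $q$. So the open set $\{\pi_x>\pi_{x'}\}$ is forward invariant. It is disjoint from the open set $\{\pi_x<\pi_{x'}\}$.\done

\noindent{\bfseries Proof of Theorem \ref{generic}:} Fix a countable base of nonempty open sets for $\DQ$. Let $O$ be a member of the base, $p$ a rational plan and $m$ a positive integer. Each of the following conditions defines an open set of initial populations.
\begin{itemize}
\item[(i)] $\pi_p(0)>0$.
\item[(ii)] $\pi(t)\in O$ for some $t>m$.
\item[(iii)] $\bar A(t)>W-1/m$ for some $t>m$.
\item[(iv)] $\bar A(t)<L+1/m$ for some $t>m$.
\end{itemize}
The first set is clearly dense, and the second is dense by mixing. Let $\mu\in\DQ$ have finite support. By Proposition \ref{sink} there is a table with a solution which starts as close to $\mu$ as we wish, and along which $A_{\pi\pi}$ converges to a number above $W-1/m$. So (iii) holds for this solution at some finite time. By Corollary \ref{real} and continuous dependence, it holds at that time for a list of rational plans with the same initial frequencies. Thus the third set is dense. For the fourth, argue in the same way using Proposition \ref{exc} with $Z<L+1/m$.

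By the Baire Category Theorem, the intersection of all these sets is a dense $G_\delta$. For an initial population in it, the first two assertions hold, $\limsup\bar A(t)\ge W$ and $\liminf\bar A(t)\le L$.

On the other hand, $A_{\pi\pi}\le W$ always. For a rational constant plan $x$, integration of (\ref{rep}) gives
\[
0\ \ge\ \ln\pi_x(t)\ \ge\ \ln\pi_x(0)+t\,\big(\inf_yu(x,y)-\bar A(t)\big).
\]
So $\liminf\bar A(t)\ge\inf_yu(x,y)$, and taking the supremum over $x$ we get $\liminf\bar A(t)\ge L$. Since $\bar A(t)$ is continuous, its set of limit points is $[L,W]$.\done

\noindent{\bfseries Remarks:} (a) If $\mu$ has finite support, then every population close enough to $\mu$ has the form $(1-\eta)\mu+\eta\nu$ with $\nu\in\Delta$. So the change which sends $\mu$ to a prescribed destination can be made by a single invasion of total size $\eta$.

(b) The mutants depend on the given populations, on $\eta$ and on $t^*$, and their memory can be very long. Some of their frequencies are exponentially small in $t^*$. The theorems therefore make no assertion for a fixed bound on memory, a fixed discount factor or a fixed finite population size. They are consistent with the results of [2], where the list of strategies is chosen first and the neighborhood of an equilibrium second.

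(c) We have not treated the borderline $L=U$, nor a fixed error rate when $2P<T+S<2R$ fails.

\begin{ques} Three problems are left open by these results.\end{ques}
\begin{itemize}
\item Akin [2] asked about stable limit cycles among zero determinant strategies. Which lists of populations can be visited, as in Theorem \ref{main}, by a periodic orbit that is attracting within its own face of $\Delta$?
\item Theorem \ref{generic} concerns Baire category and not probability. What happens to a specific initial population, such as one which weights each rational plan according to the length of its description?
\item How fast must the memory of the mutants grow as $\eta\to0$?
\end{itemize}

\section*{References}

\begin{itemize}
\item[1.] C. Adami, A. Hintze, (2013) Evolutionary instability of zero-determinant strategies demonstrates that winning is not everything, Nature Communications {\bfseries 4:} 2193.

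\item[2.] E. Akin, (2012) The iterated Prisoner's Dilemma: good strategies and their dynamics, arXiv:1211.0969.

\item[3.] G. Andrade, R. Frongillo, G. Piliouras, (2021) Learning in matrix games can be arbitrarily complex, Conference on Learning Theory, PMLR {\bfseries 134}.

\item[4.] J. Bendor, P. Swistak, (1995) Types of evolutionary stability and the problem of cooperation, PNAS {\bfseries 92:} 3596-3600.

\item[5.] K. Binmore, L. Samuelson, (1992) Evolutionary stability in repeated games played by finite automata, J. Econ. Theory {\bfseries 57:} 278-305.

\item[6.] R. Boyd, (1989) Mistakes allow evolutionary stability in the repeated Prisoner's Dilemma game, J. Theor. Biol. {\bfseries 136:} 47-56.

\item[7.] R. Boyd, J. Lorberbaum, (1987) No pure strategy is evolutionarily stable in the repeated Prisoner's Dilemma game, Nature {\bfseries 327:} 58-59.

\item[8.] P. Dal B\'o, E. Pujals, (2012) The evolutionary robustness of forgiveness and cooperation, arXiv:1205.0958.

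\item[9.] R. Devaney, \emph{An Introduction to Chaotic Dynamical Systems}, second edition, Addison-Wesley, Redwood City, CA, 1989.

\item[10.] D. Fudenberg, E. Maskin, (1990) Evolution and cooperation in noisy repeated games, Amer. Econ. Review {\bfseries 80:} 274-279.

\item[11.] J. Garc\'ia, M. van Veelen, (2016) In and out of equilibrium I: evolution of strategies in repeated games with discounting, J. Econ. Theory {\bfseries 161:} 161-189.

\item[12.] C. Hilbe, M. Nowak, K. Sigmund, (2013) Evolution of extortion in iterated Prisoner's Dilemma games, PNAS {\bfseries 110:} 6913-6918.

\item[13.] J. Hofbauer, K. Sigmund, \emph{Evolutionary Games and Population Dynamics}, Cambridge Univ. Press, Cambridge, UK, 1998.

\item[14.] L. Imhof, D. Fudenberg, M. Nowak, (2005) Evolutionary cycles of cooperation and defection, PNAS {\bfseries 102:} 10797-10800.

\item[15.] C. Lee, M. Harper, D. Fryer, (2014) The art of war: beyond memory-one strategies in population games, arXiv:1405.4327.

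\item[16.] K. Lindgren, (1991) Evolutionary phenomena in simple dynamics, in C. Langton et al. (eds.) \emph{Artificial Life II}, Addison-Wesley: 295-312.

\item[17.] M. Nowak, (2026) Simple evolution drives direct reciprocity to maximum payoff in social dilemmas, arXiv:2608.06147.

\item[18.] M. Nowak, K. Sigmund, (1989) Oscillations in the evolution of reciprocity, J. Theor. Biol. {\bfseries 137:} 21-26.

\item[19.] M. Nowak, K. Sigmund, (1993) Chaos and the evolution of cooperation, PNAS {\bfseries 90:} 5091-5094.

\item[20.] W. Press, F. Dyson, (2012) Iterated Prisoner's Dilemma contains strategies that dominate any evolutionary opponent, PNAS {\bfseries 109:} 10409-10413.

\item[21.] A. Robson, (1990) Efficiency in evolutionary games: Darwin, Nash and the secret handshake, J. Theor. Biol. {\bfseries 144:} 379-396.

\item[22.] P. Taylor, L. Jonker, (1978) Evolutionarily stable strategies and game dynamics, Math. Biosciences {\bfseries 40:} 145-156.
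\end{itemize}

\end{document}
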